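# A Direct Proof of the Generalized Π Test for Periodic Control at Nonresonant Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given of Bernstein's second-order necessary condition for steady-state optimality in periodic control, and of the generalized Π test that follows from it. The hypotheses are the original ones: the data are $C^2$, the control constraint set is convex, and no nonzero harmonic of the period is an eigenfrequency of the linearized system. No normality condition is imposed, the steady-state control may be a boundary point, and the system matrix may be singular. The proof uses Parseval's identity, one separation in a finite-dimensional space, and one application of the contraction principle. It also shows that, when the test is passed, a sinusoid with a constant bias improves performance.

## I. INTRODUCTION

Consider a process

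$$\dot x(t)=f(x(t),u(t))$$

that is to run indefinitely and is judged by time averages. It can be held at an equilibrium $(\bar x,\bar u)$, or it can be driven around a cycle with $x(0)=x(\tau)$. Whether some cycle does better than the best equilibrium is a question that arose in the operation of chemical reactors [1] and in aircraft cruise [2].

For small oscillations the standard tool is the Π test, a sign condition on a frequency-dependent Hermitian form. It originates in [3], [4]. The role of normality was clarified in [5], [6], and further developments are described in [7]. Bernstein [8] removed the normality assumption and allowed $\bar u$ to be any point of a convex control constraint set. His main results are a necessary condition for steady-state optimality [8, Theorem 4.1] and the resulting generalized Π test [8, Theorem 5.1].

The proof in [8] rewrites the periodic problem as an endpoint problem with additional states and invokes the second-order conditions of Gilbert and Bernstein [9]. It then integrates the adjoint equation, shows that the adjoint is constant, and transforms the second variation to the frequency domain. The main difficulty, which is to produce trajectories that meet all constraints exactly, lies inside the cited theorem. Other general second-order conditions are found in [10]–[13]. Among the more recent ones, Deng [12] treats closed convex control sets by expanding trajectories to second order and applying an abstract multiplier rule. Avakov and Magaril-Il'yaev [13] treat interior controls by eliminating the state with the implicit function theorem, separating, and then proving an inverse function theorem from Brouwer's theorem.

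The purpose of this paper is to prove both theorems of [8], under their original hypotheses, without any such general theory. Two observations make this possible.

1. At a steady state the linearization is a constant matrix, so it commutes with averaging. A zero-mean correction of the state therefore has no linear effect on the averaged constraints. The oscillating part of the differential equation can be solved by a Fourier series, and everything else needs only constant corrections.
2. If the Taylor remainder is taken as the unknown, both corrections are affine functions of it. A single contraction then settles the differential equation, the periodicity condition and the side constraints together.

The argument uses no adjoint equation, no existence or perturbation theory for nonlinear differential equations, no multiplier rule, and no topological fixed point theorem. Normal and abnormal problems are handled alike. The whole proof is in the three short appendices.

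The individual devices are classical. Variations of the form $\epsilon d+\epsilon^2\eta$, with a multiplier depending on $d$, belong to the theory developed in [14]–[16] and [9]. Choosing a simplex inside a cone of variations is familiar from [17]. Splitting a periodic function into its mean and its oscillation is the Lyapunov–Schmidt method [18], and iterating with a right inverse of the linearization goes back to Lyusternik and Graves [19]. The closest argument known to us is that of [13, Theorem 2], where a fixed point is also sought in the target space through a right inverse. Our contribution is the arrangement of these devices, which replaces the successive reductions by one equation.

Section II formulates the problems, and Section III introduces multipliers and critical directions. The necessary condition and a constructive form of it appear in Section IV, and the Π test in Section V. Section VI shows by example that nonresonance cannot be omitted, and Section VII concludes. Appendix A solves the linear periodic equation, Appendix B contains the separation argument, and Appendix C completes the proof.

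## II. NOTATION AND PROBLEM FORMULATION

We write $j=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm and the induced matrix norm, and ${}^*$ for the conjugate transpose. Given $\tau>0$, put $\omega=2\pi/\tau$. The Banach space of bounded measurable functions $[0,\tau]\to\mathbb R^s$ with the supremum norm $\|\cdot\|$ is denoted by $\mathcal B^s$, and vectors are identified with constant functions. The mean and the Fourier coefficients of $r\in\mathcal B^s$ are

$$\langle r\rangle=\frac1\tau\int_0^\tau r(t)\,dt,\qquad r_i=\langle r\,e^{-ji\omega t}\rangle,\quad i\in\mathbb Z.$$

Let $X\subset\mathbb R^n$, $U\subset\mathbb R^m$ and $Y\subset\mathbb R^l$ be open. Let $U_c\subset U$ be convex; it need not be open or closed. The *data* are the maps

$$f:X\times U\to\mathbb R^n,\qquad \tilde f:X\times U\to\mathbb R^l,\qquad g=(g_0,\dots,g_p,h):Y\to\mathbb R^{1+p+k},$$

where $p,k\ge0$ and $h$ has $k$ components.

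### Optimal Periodic Control Problem (OPC($\tau$))

Among absolutely continuous $x:[0,\tau]\to X$ and measurable $u:[0,\tau]\to U_c$, minimize $g_0(y)$ subject to

$$g_i(y)\le0\quad(i=1,\dots,p),\qquad h(y)=0, \tag{2.1}$$

$$y=\langle\tilde f(x,u)\rangle\in Y, \tag{2.2}$$

$$\dot x=f(x,u)\ \text{ a.e.},\qquad x(0)=x(\tau). \tag{2.3}$$

### Optimal Steady-State Problem (OSS)

This is the same problem with $x$ and $u$ required to be constant.

A pair that meets the constraints is *admissible*. Throughout, $(\bar x,\bar u)$ is admissible for OSS and $\bar y=\tilde f(\bar x,\bar u)$. As in [8], we assume $g_i(\bar y)=0$ for $i=1,\dots,p$, since inactive inequalities remain satisfied nearby and can be discarded.

The pair $(\bar x,\bar u)$ is a *local steady-state minimum* of OPC($\tau$) if no admissible pair in some $L_\infty$ neighborhood of it has cost below $g_0(\bar y)$. If it is a local minimum of OSS but not a local steady-state minimum of OPC($\tau$), then OPC($\tau$) is *locally proper* at $(\bar x,\bar u)$.

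## III. MULTIPLIERS AND CRITICAL DIRECTIONS FOR OSS

The definitions in this section are those of [8]. A bar over a derivative indicates evaluation at $\bar w=(\bar x,\bar u,\bar y)$. Set

$$A=\bar f_x,\quad B=\bar f_u,\quad C=\bar{\tilde f}_x,\quad D=\bar{\tilde f}_u,\quad M=g'(\bar y).$$

For $\ell=(\alpha,\lambda,\mu)\in\mathbb R^{1+p+k}\times\mathbb R^n\times\mathbb R^l$, the Lagrangian is

$$L(x,u,y,\ell)=\alpha^Tg(y)+\lambda^Tf(x,u)+\mu^T(\tilde f(x,u)-y).$$

The multiplier set $\mathfrak M$ consists of all $\ell$ with $|(\alpha,\lambda)|=1$ and

$$\alpha_0,\dots,\alpha_p\ge0,\qquad \mu=M^T\alpha,\qquad \bar L_x=0,\qquad \bar L_u\nu\ge0\quad(\nu\in U_c-\bar u). \tag{3.1}$$

It is compact and possibly empty. The condition $\mu=M^T\alpha$ is the same as $\bar L_y=0$. Only signs will matter, so the norm used for the normalization is immaterial.

The set $\mathfrak D$ of critical directions consists of all $(\zeta_0,\nu_0)\in\mathbb R^n\times(U_c-\bar u)$ such that, with $y_0=C\zeta_0+D\nu_0$,

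$$g_i'(\bar y)y_0\le0\quad(i=0,\dots,p),\qquad h'(\bar y)y_0=0,\qquad A\zeta_0+B\nu_0=0. \tag{3.2}$$

For $C^2$ data, the steady-state second variation in such a direction is

$$Q_0(\ell)=\zeta_0^T\bar L_{xx}\zeta_0+2\zeta_0^T\bar L_{xu}\nu_0+\nu_0^T\bar L_{uu}\nu_0+y_0^T\bar L_{yy}y_0 .$$

## IV. NECESSARY CONDITIONS FOR STEADY-STATE OPTIMALITY IN OPC

The set of nonresonant periods is

$$\mathfrak T=\{\tau>0:\ 2\pi ji/\tau\text{ is not an eigenvalue of }A\text{ for any }i=1,2,\dots\}.$$

Zero is allowed to be an eigenvalue. Whenever the inverse exists, let $G(\sigma)=(j\sigma I-A)^{-1}B$ and

$$\Pi(\sigma,\ell)=G(\sigma)^*\bar L_{xx}G(\sigma)+G(\sigma)^*\bar L_{xu}+\bar L_{ux}G(\sigma)+\bar L_{uu}.$$

Let $\mathfrak D_\tau$ be the set of pairs $(\zeta_0,v)$ with $v\in L_\infty([0,\tau],U_c-\bar u)$ and $(\zeta_0,\langle v\rangle)\in\mathfrak D$. For such a pair and $\tau\in\mathfrak T$, denote the Fourier coefficients of $v$ by $\nu_i$, so that $\nu_0=\langle v\rangle$, and define

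$$Q(\ell)=Q_0(\ell)+2\sum_{i=1}^\infty\nu_i^*\,\Pi(i\omega,\ell)\,\nu_i .$$

The series converges because $\Pi(i\omega,\ell)$ is bounded in $i$, and $Q$ is linear in $\ell$.

**Theorem 4.1** ([8, Theorem 4.1]): Let $\tau\in\mathfrak T$, and let $(\bar x,\bar u)$ be a local steady-state minimum of OPC($\tau$). If the data are $C^1$, then $\mathfrak M\neq\emptyset$. If they are $C^2$, then also

$$\max_{\ell\in\mathfrak M}Q(\ell)\ge0\qquad\text{for every }(\zeta_0,v)\in\mathfrak D_\tau. \tag{4.1}$$

We obtain this from the following constructive statement, which is proved in Appendix C. It assumes no optimality of $(\bar x,\bar u)$.

**Theorem 4.2:** Let the data be $C^2$, let $\tau\in\mathfrak T$, and let $(\zeta_0,v)\in\mathfrak D_\tau$. Suppose that $Q(\ell)<0$ for every $\ell\in\mathfrak M$, which is vacuously true if $\mathfrak M=\emptyset$. Then for all sufficiently small $\epsilon>0$, OPC($\tau$) has an admissible pair $(x_\epsilon,u_\epsilon)$ of cost less than $g_0(\bar y)$ such that

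$$\|x_\epsilon-\bar x\|=O(\epsilon),\qquad u_\epsilon(t)=\bar u+\epsilon v(t)+\epsilon^2a_\epsilon, \tag{4.2}$$

where $a_\epsilon\in\mathbb R^m$ is independent of $t$ and bounded as $\epsilon\to0$. If $\mathfrak M=\emptyset$ and $(\zeta_0,v)=0$, the conclusion holds for $C^1$ data.

*Proof of Theorem 4.1:* If $\mathfrak M$ were empty, Theorem 4.2 with $(\zeta_0,v)=0$ would contradict local optimality. Hence $\mathfrak M$ is nonempty and compact, and the maximum in (4.1) is attained. If it were negative, Theorem 4.2 would again contradict local optimality. $\square$

*Remark 4.1:* When $v$ is constant, the iteration in Appendix C starts from a constant function and preserves constant functions, so $(x_\epsilon,u_\epsilon)$ is a steady state. All small $\tau$ belong to $\mathfrak T$. The same proof therefore gives the necessary conditions for OSS in [8, Theorem 3.1].

## V. THE GENERALIZED Π TEST

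**Theorem 5.1** ([8, Theorem 5.1]): Let the data be $C^2$, and let $(\bar x,\bar u)$ be a local minimum of OSS. Suppose that $\omega>0$ with $2\pi/\omega\in\mathfrak T$, $(\zeta_0,\nu_0)\in\mathfrak D$ and $\hat\nu\in\mathbb C^m$ satisfy

$$\bar u+\nu_0+\operatorname{Re}(\hat\nu e^{j\omega t})\in U_c\qquad\text{for all }t, \tag{5.1}$$

$$Q_0(\ell)+\tfrac12\hat\nu^*\Pi(\omega,\ell)\hat\nu<0\qquad\text{for all }\ell\in\mathfrak M. \tag{5.2}$$

Then OPC($2\pi/\omega$) is locally proper at $(\bar x,\bar u)$.

*Proof:* Take $v(t)=\nu_0+\operatorname{Re}(\hat\nu e^{j\omega t})$. By (5.1), $(\zeta_0,v)\in\mathfrak D_{2\pi/\omega}$. Since $\nu_1=\hat\nu/2$ and $\nu_i=0$ for $i\ge2$, the left side of (5.2) equals $Q(\ell)$. Now apply Theorem 4.2. $\square$

By (4.2), the improving control is the test sinusoid, scaled by $\epsilon$, plus a constant. No higher harmonics are needed in the control, even when equality constraints are present or the problem is abnormal.

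## VI. AN EXAMPLE

Although (5.2) involves only the frequency $\omega$, nonresonance is needed at its multiples as well. The reason is that the Taylor remainder contains higher harmonics, which the state has to absorb.

Let $n=3$, $m=k=1$, $p=0$, $l=2$, $U_c=\mathbb R$ and $g(y)=y$. With $\xi=x_2+jx_3$, consider

$$\dot x_1=u,\qquad \dot\xi=2j\xi+x_1^2,\qquad \tilde f(x,u)=\left(u^2-\tfrac87x_1^2,\ x_1\right).$$

The origin is the only admissible steady state. The only multiplier has $\alpha=(1,0)$ and $\lambda=0$, and $\Pi(1,\ell)=-2/7$. Thus (5.1) and (5.2) hold with $\omega=1$, $(\zeta_0,\nu_0)=0$ and $\hat\nu=1$. However, $2\pi\notin\mathfrak T$, because $2j$ is an eigenvalue of $A$.

In fact OPC($2\pi$) is not locally proper. Every admissible pair has $\langle x_1\rangle=0$, and periodicity of $\xi$ gives $\langle x_1^2e^{-2jt}\rangle=0$. Write $x_1=\phi+\psi$, where $\phi$ is the first harmonic, and let $a$ and $c$ be the root mean square values of $\phi$ and $\psi$. Then

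$$\tfrac12a^2=|\langle\phi^2e^{-2jt}\rangle|\le2ac+c^2\le\tfrac14a^2+5c^2,$$

so $a^2\le20c^2$. By Parseval's identity the cost is at least

$$a^2+4c^2-\tfrac87(a^2+c^2)=\tfrac17(20c^2-a^2)\ge0 .$$

## VII. CONCLUDING REMARKS

Each hypothesis has one job in the proof. Nonresonance inverts the linear dynamics on zero-mean functions. Convexity of $U_c$ permits separation and keeps the corrected control admissible. The sign condition on $Q$ puts the mean quadratic term in the interior of the set of errors that a constant correction can turn into an improvement. This interior point supplies the regularity that a normality assumption would otherwise provide.

The argument depends on the reference pair being constant. It does not replace the general conditions of [9]–[13], and it gives no necessary condition at resonant periods.

## APPENDIX A

This appendix solves the linear periodic equation up to a constant.

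**Lemma A.1:** Let $\tau\in\mathfrak T$. The formula

$$(Sr)(t)=\sum_{i\ne0}(ji\omega I-A)^{-1}r_i\,e^{ji\omega t}$$

defines a bounded linear operator on $\mathcal B^n$. The function $\xi=Sr$ is absolutely continuous and satisfies

$$\xi(0)=\xi(\tau),\qquad\langle\xi\rangle=0,\qquad\dot\xi=A\xi+r-\langle r\rangle\ \text{ a.e.} \tag{A.1}$$

*Proof:* Since $A$ is real and $\tau\in\mathfrak T$, the inverses exist for all $i\neq0$, and their norms are $O(1/|i|)$. By the Cauchy–Schwarz inequality and Parseval's identity, the series converges absolutely and uniformly, and $\|Sr\|\le\text{const}\cdot\|r\|$. Its sum is real and periodic and has mean zero. The symmetric partial Fourier sums of $\xi$ and $r$ satisfy

$$\xi(t)-\xi(0)=\int_0^t\big(A\xi+r-\langle r\rangle\big)\,ds$$

term by term. They converge in $L_2$, and those of $\xi$ converge uniformly, so the identity holds for $\xi$ and $r$ themselves. $\square$

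## APPENDIX B

This appendix is finite dimensional and requires only $C^1$ data. Treat $y$ as an independent variable, write $w=(x,u,y)$, and collect the data in the map

$$F(w)=\big(g(y)-g(\bar y),\ f(x,u),\ \tilde f(x,u)-y\big)\in\mathbb R^N,\qquad N=1+p+k+n+l.$$

Then $F(\bar w)=0$, and $\ell^TF$ differs from $L(\cdot,\ell)$ by a constant. Put $\Lambda=F'(\bar w)$.

Let $P\subset\mathbb R^N$ be the set of vectors whose first entry is negative, whose next $p$ entries are nonpositive, and whose remaining entries vanish. It is convex and invariant under positive scaling, and its closure satisfies $\overline P+P\subset P$.

**Lemma B.1:** Suppose that $q\in\mathbb R^N$ satisfies $\ell^Tq<0$ for every $\ell\in\mathfrak M$. Then there exist a simplex $\Sigma$ with $q\in\operatorname{int}\Sigma$, a number $\kappa>0$, and an affine map $E=(E^x,E^u,E^y):\mathbb R^N\to\mathbb R^{n+m+l}$ such that

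$$\Lambda E(c)+c\in P,\qquad E^u(c)\in\kappa(U_c-\bar u)\qquad(c\in\Sigma). \tag{B.1}$$

*Proof:* The convex sets $\kappa(U_c-\bar u)$ contain $0$ and hence increase with $\kappa$. Therefore

$$V=\mathbb R^n\times\bigcup_{\kappa>0}\kappa(U_c-\bar u)\times\mathbb R^l\qquad\text{and}\qquad K=P-\Lambda V$$

are nonempty, convex, and invariant under positive scaling.

Suppose that $q\notin\operatorname{int}K$. By separation, some $\ell\ne0$ satisfies $\ell^Tc\le\ell^Tq$ for all $c\in K$. Scaling $c$ gives $\ell^Tc\le0\le\ell^Tq$. The closure of $K$ contains $\overline P$, so $\alpha_0,\dots,\alpha_p\ge0$. It also contains $-\Lambda V$, so $\bar L_x=0$, $\bar L_y=0$, and $\bar L_u\nu\ge0$ for $\nu\in U_c-\bar u$. These are the conditions (3.1). Since $\mu=M^T\alpha$, we have $(\alpha,\lambda)\neq0$, and a positive multiple of $\ell$ lies in $\mathfrak M$. This contradicts $\ell^Tq\ge0$.

Hence $q$ is interior to a simplex $\Sigma$ with vertices $c^0,\dots,c^N\in K$. Choose $e^s\in V$ with $\Lambda e^s+c^s\in P$, and let $E$ be the affine map with $E(c^s)=e^s$ for $s=0,\dots,N$. For large $\kappa$, (B.1) holds at the vertices, and by convexity it holds on $\Sigma$. $\square$

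## APPENDIX C

We now prove Theorem 4.2. After changing $v$ on a null set, we may assume that it is bounded and takes all its values in $U_c-\bar u$.

*Step 1: The quadratic term.* Define

$$z=\zeta_0+S(Bv),\qquad d=(z,v,y_0),\qquad b(t)=\tfrac12F''(\bar w)[d(t),d(t)].$$

In the $C^1$ case, where $d=0$, set $b=0$. By (A.1) and (3.2),

$$\dot z=Az+Bv\ \text{ a.e.},\qquad z(0)=z(\tau),\qquad \Lambda\langle d\rangle=(My_0,0,0)\in\overline P. \tag{C.1}$$

The Fourier coefficients of $d$ are $d_0=(\zeta_0,\nu_0,y_0)$ and $d_i=(G(i\omega)\nu_i,\nu_i,0)$ for $i\neq0$. The Hessian $\bar L_{ww}$ has no $xy$ or $uy$ blocks, so for $C^2$ data Parseval's identity gives

$$2\ell^T\langle b\rangle=\langle d^T\bar L_{ww}d\rangle=d_0^T\bar L_{ww}d_0+2\sum_{i\ge1}d_i^*\bar L_{ww}d_i=Q(\ell).$$

Thus Lemma B.1 applies to $q=\langle b\rangle$; in the $C^1$ case it applies because $\mathfrak M=\emptyset$. Fix the resulting $\Sigma$, $\kappa$ and $E$. Fix also a closed ball $\mathcal R\subset\mathcal B^N$ about $b$, of positive radius, so small that $\langle r\rangle\in\Sigma$ for all $r\in\mathcal R$.

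*Step 2: The contraction.* For $r\in\mathcal R$, let $r^f\in\mathcal B^n$ be the block of $r$ in the position that $f$ occupies in $F$. Define the correction

$$\eta(r)=E(\langle r\rangle)+(Sr^f,0,0).$$

With $R(e)=F(\bar w+e)-\Lambda e$, applied pointwise in $t$, put

$$\Phi_\epsilon(r)=\epsilon^{-2}R\big(\epsilon d+\epsilon^2\eta(r)\big).$$

The map $\eta$ is affine and continuous. Hence some $\beta$ is both a Lipschitz constant for $\eta$ and a bound for $\|d\|+\|\eta(r)\|$ on $\mathcal R$. For small $\epsilon$, the arguments of $R$ lie in the ball $|e|\le\beta\epsilon$, which is contained in the domain of $R$. Since $R'$ is continuous and $R'(0)=0$,

$$\rho(\epsilon)=\max_{|e|\le\beta\epsilon}|R'(e)|\to0\qquad(\epsilon\to0).$$

For $r,r'\in\mathcal R$, the mean value inequality gives

$$\|\Phi_\epsilon(r)-\Phi_\epsilon(r')\|\le\beta\rho(\epsilon)\|r-r'\|,\qquad \|\Phi_\epsilon(r)-\epsilon^{-2}R(\epsilon d)\|\le\beta\rho(\epsilon).$$

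Moreover, $\epsilon^{-2}R(\epsilon d)\to b$ uniformly, by Taylor's theorem or, if $d=0$, trivially. For all small $\epsilon$, therefore, $\Phi_\epsilon$ is a contraction of $\mathcal R$ into itself. Let $r$ be its fixed point, the limit of the iterates of $b$.

*Step 3: The improving pair.* Set

$$w=(x,u,y)=\bar w+\epsilon d+\epsilon^2\eta(r).$$

Then $y$ is constant, $x$ is absolutely continuous with $x(0)=x(\tau)$, and (4.2) holds with $a_\epsilon=E^u(\langle r\rangle)$. For small $\epsilon$ we have $x(t)\in X$ and $y\in Y$. By (B.1), the control

$$u(t)=(1-\epsilon-\kappa\epsilon^2)\,\bar u+\epsilon\,(\bar u+v(t))+\kappa\epsilon^2\,(\bar u+a_\epsilon/\kappa)$$

is a convex combination of points of $U_c$.

The equation $r=\Phi_\epsilon(r)$ says that

$$F(w)=\epsilon\Lambda d+\epsilon^2\big(\Lambda\eta(r)+r\big). \tag{C.2}$$

Take means in (C.2). Using $\langle Sr^f\rangle=0$, (C.1) and (B.1), we find

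$$\langle F(w)\rangle=\epsilon\Lambda\langle d\rangle+\epsilon^2\big(\Lambda E(\langle r\rangle)+\langle r\rangle\big)\in\overline P+P\subset P.$$

By the definitions of $F$ and $P$, this means that $g_0(y)<g_0(\bar y)$, that (2.1) and (2.2) hold, and that $\langle f(x,u)\rangle=0$.

It remains to check the differential equation. The $f$ block of (C.2), together with (C.1) and (A.1), gives

$$f(x,u)=\epsilon(Az+Bv)+\epsilon^2(ASr^f+r^f)+\text{constant}=\dot x+\text{constant}\quad\text{a.e.}$$

Both $f(x,u)$ and $\dot x$ have mean zero, so the last constant vanishes and (2.3) holds. Thus $(x,u)$ is admissible and has cost less than $g_0(\bar y)$. $\square$
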